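# Symmetry Swaps and the Slow Mode of the Ising Model in a Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Geyer's experiments on reweighted Monte Carlo mixtures sampled the two-parameter Ising model by a single-site Metropolis algorithm that also proposes to reverse all spins at once. This "symmetry swap" was meant to give fast mixing throughout the parameter space. We prove that it does for the ferromagnetic model on the $L\times L$ torus. For each fixed dependence parameter $\beta\ge0$, the mixing time from the worst start is at most a power of $L$, with one bound for all values of the level parameter, or field, $\alpha$. The field may shrink with $L$ at any rate, so the whole range in which one phase is metastable is covered. The reason lies in the algorithm without swaps: for fixed $\beta$, and uniformly in $\alpha$, at most one of its modes relaxes more slowly than polynomially. The proof excludes all other traps by exchanging arcs between the droplets of two independent copies of the system. The exponents depend on $\beta$ and are not made explicit.

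## 1 Introduction

The accuracy of Markov chain Monte Carlo is governed by the spectrum of the chain. If a reversible chain has second eigenvalue $\lambda_2$, the asymptotic variance of the average of a function $g$ satisfies

$$\sigma_g^2\le \frac{2\operatorname{Var} g}{1-\lambda_2}. \tag{1}$$

The mixture method of Geyer (1991a) runs chains at several parameter values, pools their output, and reweights it. The values are dictated by the statistical problem, so the method needs a sampler that works wherever they fall.

Geyer's test case was the Ising model. On the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^2$ it gives $x\in\{-1,1\}^{\mathbb T}$ the probability

$$P(x)\propto \exp\{\alpha t_1(x)+\beta t_2(x)\},\qquad t_1(x)=\sum_i x_i,\quad t_2(x)=\sum_{i\sim j}x_ix_j ,$$

where each nearest neighbor pair is counted once. Above $\beta_c=\frac12\log(1+\sqrt2)$ there are two phases, and single-site updates may pass between them very rarely. Geyer (1991b) added a Metropolis move from $x$ to $-x$, and Geyer (1991a) relied on it, without proof, to mix quickly at every parameter value.

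Much is known about single-site updates alone. They mix quickly for $\beta<\beta_c$ and for fixed $\alpha\ne0$ (Martinelli, Olivieri and Schonmann, 1994; Schonmann and Shlosman, 1995). They mix in polynomial time at $\beta=\beta_c$, $\alpha=0$ (Lubetzky and Sly, 2012). For $\beta>\beta_c$, escape from the wrong phase takes a time exponential in $1/|\alpha|$ as $\alpha\to0$ (Schonmann and Shlosman, 1998).

The closest low temperature results remove the competition between phases by a choice of start or of boundary. Gheissari and Sinclair (2023) proved fast convergence on the torus in zero field from a random ground state. For plus boundary conditions, Lubetzky, Martinelli, Sly and Toninelli (2013) gave a quasi-polynomial bound and Ganguly and Gheissari (2026) a polynomial one.

These results do not say what happens from an arbitrary start in a small field. Nor would a theorem for $\alpha=0$, because comparison of densities extends a polynomial bound only to $|\alpha|=O(L^{-2}\log L)$. Between that size and $1/\log L$ there is a new obstacle. Surface tension shrinks a droplet, the field expands it, and at some size the two balance. For $\alpha$ of order $1/L$ a balanced droplet can cover more than half the torus, and then a swap is almost always rejected. The macroscopic theory says that the balance is unstable. But its errors, of order $o(L)$ in the exponent, could hide traps of superpolynomial depth.

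We show that there are no such traps. Take two independent configurations from a supposed trap and exchange arcs with equal chords between their droplets. Total boundary and total area are conserved, so the probability of the pair drops by at most a power of $L$, whatever the field. The arcs can be varied gradually until one droplet has absorbed the other. On the way, a corner or a near collision must appear, and local equilibrium makes these too improbable for a trap to exist.

## 2 The Slow Mode and Its Removal

The *plain algorithm* stays put with probability $1/2$. Otherwise it proposes to flip a uniformly chosen spin and applies the Metropolis rule. The *swap algorithm* stays put with probability $1/2$ and makes such a single-site update with probability $1/4$. With the remaining probability it proposes $-x$, which it accepts with probability $\min\{1,e^{-2\alpha t_1(x)}\}$. Both chains are reversible for $P$ and have nonnegative eigenvalues.

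### 2.1 The Spectrum without Swaps

Let $1=\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$ be the eigenvalues of the plain algorithm.

**Theorem 1** *For every $\beta\ge0$ there is a constant $C(\beta)$ such that, for all $L\ge3$ and all $\alpha\in\mathbb R$,*
$$1-\lambda_3\ge L^{-C(\beta)}.$$

### 2.2 Mixing with Swaps

**Theorem 2** *For every $\beta\ge0$ there is a constant $C(\beta)$ such that, for all $L\ge3$ and all $\alpha\in\mathbb R$, the swap algorithm has spectral gap at least $L^{-C(\beta)}$. From any start, it is within $1/4$ of $P$ in total variation after $\lceil L^{C(\beta)}\rceil$ steps.*

### 2.3 When Swaps Are Needed

The same estimates locate the fields at which the slow mode is present. The answer is the one suggested by the work of Schonmann and Shlosman (1998).

**Theorem 3** *Fix $\beta>\beta_c$ and let $\alpha=\alpha_L$. The gap $1-\lambda_2$ of the plain algorithm is bounded below by a power of $L$ if and only if $\liminf_{L\to\infty}|\alpha_L|\log L>0$.*

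All three theorems are proved in the appendix.

## 3 Examples

### 3.1 Reweighted Mixtures

Run independent swap chains at points $(\alpha_j,\beta_j)$ with $\beta_j\ge0$, and estimate the normalizing constants by reverse logistic regression. By Theorem 2 of Geyer (1991a), the asymptotic covariance has the form $B^+AB^+$. Only $A$ depends on the sampler, and it is a weighted sum of asymptotic covariance matrices of the separate chains.

Applying (1) to linear combinations gives $A\le2L^CA_0$, where $A_0$ is the value for independent sampling and $C=\max_jC(\beta_j)$. So the estimator is within a polynomial factor of its accuracy under exact sampling, however the $\alpha_j$ are placed. The nonzero fields in Geyer's two-parameter example, $0.005$ and $0.010$ with $L=32$, lie between $L^{-2}$ and $1/\log L$.

### 3.2 Escape from the Wrong Phase

Let $T$ be the transition matrix of the plain algorithm and $\varphi$ a normalized eigenfunction for $\lambda_2$. Theorem 1 and the spectral decomposition give

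$$\sum_{x'}\Big|T^n(x,x')-P(x')\{1+\lambda_2^n\varphi(x)\varphi(x')\}\Big|\le P(x)^{-1/2}\exp(-nL^{-C(\beta)}).$$

For fixed $\beta$ and bounded $\alpha$, the chain therefore remembers only one number about its start after polynomial time. That memory decays at a single exponential rate.

This rate is determined by an equilibrium quantity. Let $\Phi$ be the conductance, the least stationary one-step probability of leaving a set of probability at most $1/2$, given that the chain is in it. Kwok et al. (2013) proved that $\Phi$ is at most a universal constant times $(1-\lambda_2)/\sqrt{1-\lambda_3}$. Hence, for a constant $C'(\beta)$ and every field,

$$L^{-C'(\beta)}\,\Phi\le1-\lambda_2\le2\Phi .$$

The usual Cheeger inequality gives only $\Phi^2/2$ on the left.

## 4 Discussion

A symmetry swap supplies one passage, from a phase to its mirror image. It could not help if the chain had other places in which to stick, such as stripes or balanced droplets. Theorem 1 shows that on the two-dimensional torus it has none. This is why the swap still works when the field has broken the symmetry that motivated it.

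The exponents are large, so the theorems give no useful run length for a $32\times32$ lattice. We do not prove that $C(\beta)$ stays bounded as $\beta$ decreases to $\beta_c$. Negative $\beta$ and higher dimensions are not treated. In three dimensions, flat interfaces are expected to create further traps at low temperature (Gheissari and Sinclair, 2023, Remark 1.3).

Several ingredients are borrowed. Treating a function of small Dirichlet form as a state in local equilibrium follows Liu et al. (2024). Restricted ensembles for metastable phases go back to Capocaccia, Cassandro and Olivieri (1974). The interface estimates adapt arguments of Pfister and Velenik (1999) and Coquille and Velenik (2012). Lemma 1 is the standard canonical path bound (Jerrum and Sinclair, 1989; Martinelli, 1999), Lemma 2 is a variant of the martingale method of Lu and Yau (1993), and Lemma 7 is a discrete mountain climbing theorem (Whittaker, 1966). The main new step is the exchange of arcs in Proposition 8, which imitates Ostwald ripening, the growth of one droplet at the expense of another.

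## A Proofs

### A.1 Conventions and Cited Results

By symmetry we take $\alpha\ge0$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\beta$ and may change from line to line. We assume that $L$ is large, since Lemma 1 with $U=\mathbb T$ covers bounded $L$.

The norm $\|\cdot\|$ is that of $L^2(P)$, and $f_U$ is the conditional expectation of $f$ given the spins outside $U$. With $x^i$ denoting $x$ flipped at $i$, put

$$\mathcal E(f)=\sum_{x,i}\min\{P(x),P(x^i)\}\,(f(x)-f(x^i))^2,$$
$$\mathcal S(f)=\sum_x\min\{P(x),P(-x)\}\,(f(x)-f(-x))^2 .$$

The Dirichlet forms of the two algorithms are $\mathcal E/(4L^2)$ and $\mathcal E/(8L^2)+\mathcal S/8$.

Boxes $B(i,r)$ and diameters of sets of sites refer to the sup norm. Other lengths are Euclidean. Two sites *touch* if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$, and *clusters* are components for this relation. The diagonal is only a bookkeeping device and carries no interaction.

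We use the FKG and Griffiths inequalities and the Edwards–Sokal coupling with the random-cluster measure $\phi_p$, which has cluster weight 2 and $p=1-e^{-2\beta}$ (Grimmett, 2006). We also use the following facts.

**(F1)** In the zero-field plus phase at $\beta>\beta_c$, the cluster of minus sites at the origin leaves $B(0,r)$ with probability at most $Ce^{-cr}$ (Chayes, Chayes and Schonmann, 1987).

**(F2)** For $p<p_c$, the wired measure on $B(0,r)$ connects the origin to the boundary with exponentially small probability (Duminil-Copin, Raoufi and Tassion, 2019). At $p_c$, the probability of an open crossing of $B(0,2r)\setminus B(0,r)$ is bounded away from 1, uniformly in $r$ and the boundary condition (Duminil-Copin, Hongler and Nolin, 2011).

**(F3)** If $0<p'<p<1$ and $H$ is a decreasing event, the $\phi_p$-probability that $H$ can be produced by closing at most $k$ edges is at most $C(p,p')^k\phi_{p'}(H)$ (Grimmett, 2006, Section 3.5).

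**(F4)** Let $\beta>\beta_c$ and $\tanh\beta^*=e^{-2\beta}$. There is a norm $\tau$ such that the zero-field two-point function on $\mathbb Z^2$ at $\beta^*$ and displacement $v$ lies between $e^{-\tau(v)-o(|v|)}$ and $e^{-\tau(v)}$. For some $\kappa>0$,
$$\tau(a)+\tau(b)-\tau(a+b)\ge\kappa(|a|+|b|-|a+b|) \tag{2}$$
(Pfister and Velenik, 1999; see Coquille and Velenik, 2012, Appendix A).

**(F5)** In a finite ferromagnet with arbitrary fields, $E(x_j\mid x_i=1)-E(x_j\mid x_i=-1)$ is at most its value in zero field (Ding, Song and Sun, 2023, Theorem 1.1).

### A.2 Two Variance Inequalities

**Lemma 1** *If $U$ has at most $k$ sites in each row, then $\|f-f_U\|^2\le|U|e^{8\beta(k+1)}\mathcal E(f)$. This holds for site-dependent fields as well.*

*Proof.* Condition on the spins outside $U$, and join $x$ to $x'$ by correcting sites row by row. At each stage at most $2k+2$ edges join a processed site of $U$ to an unprocessed one. Let $z$ be the current configuration and $\bar z$ the complementary hybrid of $x$ and $x'$. The field terms cancel, so $P(x)P(x')\le e^{8\beta(k+1)}P(z)P(\bar z)$. Given the stage, $z$ and $\bar z$ determine $x$ and $x'$. Apply this at both ends of a transition, and use the Cauchy–Schwarz inequality along the paths. ∎

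**Lemma 2** *Let $Q$ be the law of a random set $D\subset\mathbb T$ whose weight is a product over its clusters, and let $Q_\Lambda=Q(\cdot\mid D\subset\Lambda)$. Suppose that for all $\Lambda$ and $i$, the $Q_\Lambda$-law of the cluster of $i$, given any value of $D\setminus B(i,r)$, is within $L^{-3}$ in total variation of a law depending only on $\Lambda$ and $i$. Then, for any functions $g_i$ of $D\setminus B(i,r)$,*
$$\operatorname{Var}_Qf\le6\sum_iE_Q(f-g_i)^2 .$$

*Proof.* Order the sites and reveal their clusters in turn. Let $\Delta_i$ be the martingale increment of $f$ at site $i$. Just before this step, the unrevealed part of $D$ has a law $Q_\Lambda$. Under it, the $\varphi$-mixing coefficient between $D\setminus B(i,r)$ and the cluster of $i$ is at most $2L^{-3}$. Their squared maximal correlation is therefore at most $8L^{-3}$ (Billingsley, 1968, Section 20, Lemma 1). Writing $f=(f-g_i)+g_i$ gives
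$$E_Q\Delta_i^2\le2E_Q(f-g_i)^2+16L^{-3}\operatorname{Var}_Qg_i\le3E_Q(f-g_i)^2+32L^{-3}\operatorname{Var}_Qf .$$
Sum over the $L^2$ sites. ∎

### A.3 Skeletons

From here through Section A.6, $\beta>\beta_c$. For finite $V\subset\mathbb Z^2$, let $\pi^a_V$ be the law of the set $D$ of minus sites when the field is $a$ and all spins outside $V$ are plus.

**Lemma 3** *There is an $\epsilon_0>0$ such that the following hold whenever $a\ge0$ or $|a|\operatorname{diam}V\le\epsilon_0$. Put $V_r=V\cap B(i,r)$.*

(a) *If $a\ge0$ or $\operatorname{diam}V\le100r$, the cluster of $i$ leaves $B(i,r)$ with $\pi_V^a$-probability at most $Ce^{-cr}$.*

(b) $0\le\pi^a_V(i\in D)-\pi^a_{V_r}(i\in D)\le Ce^{-cr}$.

(c) *The laws of $D\cap B(i,r)$ under $\pi_V^a$ and $\pi^a_{V_{2r}}$ differ by at most $Ce^{-cr}$ in total variation.*

*Proof.* For $a\ge0$, part (a) follows from (F1) by monotonicity. For $a<0$, the density with respect to $\pi_V^0$ is at most $e^{2|a||V|}\le e^{C\epsilon_0r}$, which is absorbed if $\epsilon_0$ is small.

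For (b), condition $\pi^a_{V_{2r}}$ on the clusters that leave $B(i,r)$. The rest of $D$ has law $\pi^a_{V'}$ with $V'\subset V_r$. By monotonicity and (a), $0\le\pi^a_{V_{2r}}(i\in D)-\pi^a_{V_r}(i\in D)\le Ce^{-cr}$. Sum this over $r,2r,4r,\dots$. Part (c) follows from a monotone coupling and (b) at each site of $B(i,r)$. ∎

We now fix scales
$$\ell=\lceil K\log L\rceil,\qquad R=M\ell,\qquad R^*=C_1R,$$
and assume through Section A.6 that $0\le\alpha\le\epsilon/\log L$. The integer $C_1$ depends only on $\beta$. We choose $K$ large first, then the integer $M$ large, then $\epsilon$ small. *The constants $c$ and $C$ do not depend on $K$, $M$ or $\epsilon$.*

The touching relation makes $\mathbb T$ a triangular lattice. Its dual is a honeycomb, which we draw with vertices at the centroids of the triangles. The hexagons have area 1 and the edges have length less than 1. The *interface* of $x$ is the set of honeycomb edges separating opposite spins. It consists of disjoint simple circuits, the *contours*, which we orient with plus on the left.

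A contour is *small* if it is contractible and encloses a set of sites of diameter at most $\ell$. A *skeleton* is a configuration without small contours. Flipping the interior of each small contour of $x$ produces the skeleton of $x$. Let $\Omega(y)$ be the set of configurations with skeleton $y$, and put $W(y)=P(\Omega(y))$. For the two constant skeletons we write $\Omega_+$ and $\Omega_-$.

Call a set of sites *admissible* if all its clusters have diameter at most $\ell$. For $s=\pm$, let $\Lambda_s(y)$ be the set of sites that have sign $s$ in $y$ and touch only sites of sign $s$. Then $\Omega(y)$ consists exactly of the configurations obtained by flipping $y$ on an admissible set $D\subset\Lambda_+(y)\cup\Lambda_-(y)$. Indeed, each cluster of flipped sites lies inside a small contour, and a site bordering a large contour cannot lie inside a small one. Conversely, the boundary of such a $D$ consists of small contours disjoint from those of $y$.

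Let $Q^s_\Lambda$ be the law on admissible $D\subset\Lambda$ with weight $\exp(-2\beta|\partial D|-2s\alpha|D|)$, where $|\partial D|$ counts nearest neighbor pairs with exactly one member in $D$. Let $Z_s(\Lambda)$ be the sum of these weights. The sets $\Lambda_\pm(y)$ do not touch, so given $\Omega(y)$ the set $D$ has law $Q^+_{\Lambda_+(y)}\otimes Q^-_{\Lambda_-(y)}$, and
$$W(y)=P(y)\,Z_+(\Lambda_+(y))\,Z_-(\Lambda_-(y)). \tag{3}$$

**Lemma 4**

(a) *Under $Q^s_\Lambda$, given any value of $D\setminus B(i,6\ell)$, the law of $D\cap B(i,2\ell)$ is within $Ce^{-c\ell}\le L^{-20}$ of its law under $\pi^{s\alpha}_{\Lambda\cap B(i,4\ell)}$.*

(b) *Suppose skeletons $y,y'$ differ at no more than $L$ sites, and $U$ contains $B(i,7\ell)$ for each such site $i$. Then the laws of the spins outside $U$, given $\Omega(y)$ and given $\Omega(y')$, have density ratio at most $1+L^{-12}$.*

(c) *Let $N(y)$ be the number of plus sites of $y$. Then*
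$$\log W(y)=\mathrm{const}+\omega N(y)+\sum_{e}\psi_e(y)+O(1), \tag{4}$$
*where $e$ runs over the interface of $y$, $|\omega|\le C/\ell$ and $|\psi_e|\le C$. The term $\psi_e$ is a translation invariant function of the oriented interface within distance $12\ell$ of $e$.*

*Proof.* (a) Condition further on all clusters that leave $B(i,6\ell)$. They do not meet $B(i,5\ell)$. The rest of $D$ therefore has law $Q^s_V$, where $\Lambda\cap B(i,4\ell)\subset V\subset\Lambda\cap B(i,6\ell)$. This is $\pi^{s\alpha}_V$ conditioned on admissibility, which has probability at least $1-Ce^{-c\ell}$ by Lemma 3(a). Now use Lemma 3(c).

(b) Removing a site from $D$ preserves admissibility and changes the weight by a bounded factor. Hence $Q^s_\Lambda(i\notin D)\ge c$. Also $Q^s_{\Lambda\setminus i}=Q^s_\Lambda(\cdot\mid i\notin D)$. By (a) and Bayes' rule, deleting $i$ from $\Lambda$ changes the law of $D\setminus B(i,6\ell)$ by a factor $1+O(L^{-20})$. We can pass from $\Lambda_\pm(y)$ to $\Lambda_\pm(y')$ by $O(L)$ deletions and insertions.

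(c) Give the sites independent uniform labels. Let $\Lambda^i$ be the set of sites of $\Lambda$ whose label is at most that of $i$. Telescoping and averaging over the labels gives
$$\log Z_s(\Lambda)=-\sum_{i\in\Lambda}E\log Q^s_{\Lambda^i}(i\notin D).$$
By (a), replacing $Q^s_{\Lambda^i}$ by $\pi^{s\alpha}_{\Lambda^i\cap B(i,4\ell)}$ changes the sum by $O(L^{-18})$. Add to the term at $i$ the local energy $\alpha y_i+\frac\beta2\sum_{j\sim i}y_iy_j$. By (3),
$$\log W(y)=\mathrm{const}+\sum_i\Psi_i(y)+O(1),$$
where $\Psi_i$ is bounded, translation invariant, and determined by $y$ on $B(i,4\ell+1)$.

Let $\Psi^\pm$ be its values at the constant configurations, and put $\omega=\Psi^+-\Psi^-$. If $y=s$ on $B(i,r+1)$, Lemma 3(b) gives $|\Psi_i-\Psi^s|\le Ce^{-cr}$, and the difference vanishes if $r\ge4\ell$. Assign each site to a nearest interface edge, breaking ties in a translation invariant way. Let $\psi_e$ be the sum of $\Psi_i-\Psi^{y_i}$ over the sites assigned to $e$. This gives (4) and the properties of $\psi_e$.

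Finally, reversing all spins shows that $|\log(P(\Omega_+)/P(\Omega_-))|\le2\alpha L^2$. So $|\omega|\le2\alpha+O(L^{-2})\le C/\ell$. ∎

### A.4 Coils and Shortcuts

The *chord* of a walk is its displacement vector in the plane. In the next two definitions, paths are self-avoiding, lie in the interface, and have at most $10R^*$ steps.

A *coil* is a path of $m\ge\ell$ steps whose chord is shorter than $c_0m$. The constant $c_0=c_0(\beta)\in(0,1)$ is fixed below. A *shortcut* is a pair of disjoint paths, from $p$ to $q$ and from $p'$ to $q'$, whose *gain*
$$\tau(q-p)+\tau(q'-p')-\tau(p'-p)-\tau(q'-q)$$
is positive. Choose $r^*=CR^*$ so that any coil or shortcut lies in the middle half of a box of radius $r^*$ centered next to its first vertex.

Fix $f$ with $\|f\|=1$, and let $\nu$ be the probability measure $f^2P$. Put
$$G^2=\sum_U(f-f_U)^2,$$
where $U$ runs over the unions of at most 12 boxes of radius $r^*$. By Lemma 1,
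$$\|G\|^2\le e^{CR}\,\mathcal E(f). \tag{5}$$

**Lemma 5** *If $c_0$ is small enough, the $\nu$-probability that there is a coil is at most $L^4e^{-c\ell}+C\|G\|^2$. For $g>0$, the $\nu$-probability that there is a shortcut of gain at least $g$ is at most $L^4e^{-g}+C\|G\|^2$.*

*Proof.* First take $\alpha=0$, and fix the spins outside a box of radius $r^*$. Give a honeycomb edge weight $e^{-2\beta}$ if it separates nearest neighbors, and weight 1 otherwise. For an edge set $E$ and a vertex set $S$, let $Z_E(S)$ be the total weight of the subsets of $E$ whose vertices of odd degree form $S$. Put $\langle S\rangle_E=Z_E(S)/Z_E(\varnothing)$.

By the high temperature expansion these are correlations of a ferromagnet. They increase with $E$ and satisfy $\langle S\triangle S'\rangle_E\ge\langle S\rangle_E\langle S'\rangle_E$. Contracting the edges of weight 1 gives the square lattice at $\beta^*$, so $\langle p,q\rangle_E\le Ce^{-\tau(q-p)}$.

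Let $E_0$ consist of the edges of the hexagons in the box. For every $\eta>0$, and $p,q$ in the middle half of the box,
$$\langle p,q\rangle_{E_0}\ge\exp\{-\tau(q-p)-\eta|q-p|-C_\eta\} \tag{6}$$
when $L$ is large. To see this, cut the segment from $p$ to $q$ into pieces of a large fixed length. Apply the Griffiths inequality, (F4), and convergence to the infinite volume limit on each piece.

For a path $\gamma$ in $E$, let $E-\gamma$ be $E$ without the edges of $\gamma$ and the edges meeting its interior vertices. Put
$$w_E(\gamma)=\operatorname{weight}(\gamma)\,Z_{E-\gamma}(\varnothing)/Z_E(\varnothing).$$
A path from $p$ to $q$ can be recovered from its first edge and its union with an even subgraph of $E-\gamma$. Hence
$$\sum_{\gamma:p\to q}w_E(\gamma)\le3\langle p,q\rangle_E\le Ce^{-\tau(q-p)}. \tag{7}$$

The interface in $E_0$ is a random subset with these edge weights, whose odd set $S$ is fixed by the boundary spins. Let $\gamma,\gamma'$ be disjoint paths in the middle half of the box, with set of endpoints $S'$. No vertex has degree above 3, so the probability that the interface contains both paths is
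$$w_{E_0}(\gamma)\,w_{E_0-\gamma}(\gamma')\,\frac{\langle S\triangle S'\rangle_{E_0-\gamma-\gamma'}}{\langle S\rangle_{E_0}}\le\frac{w_{E_0}(\gamma)\,w_{E_0-\gamma}(\gamma')}{\langle S'\rangle_{E_0}}. \tag{8}$$
The same holds for one path. We have $\langle S'\rangle\ge\langle p,p'\rangle\langle q,q'\rangle$. By (6)–(8), a shortcut with given endpoints and gain at least $g$ has probability at most $L^{o(1)}e^{-g}$.

For coils, let $b_m$ be the supremum over $E$ and $p$ of the sum of $w_E(\gamma)$ over paths from $p$ with at least $m$ steps. By (7), $b_1\le C$. So for each $E$ and $p$ there is an $n\le n_0=\lceil2b_1\rceil$ such that the paths of exactly $n$ steps contribute at most $1/2$. A concatenation satisfies $w_E(\gamma\gamma')\le w_E(\gamma)w_{E-\gamma}(\gamma')$. Splitting after $n$ steps gives $b_m\le b_{m-n_0}/2$ for $m>n_0$, and so $b_m\le Ce^{-cm}$. By (6) and (8), a coil of $m$ steps with given endpoints has probability at most $Ce^{-cm+Cc_0m}$. Choose $c_0$ so that this decays exponentially.

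Restoring the field multiplies probabilities in the box by at most $\exp\{2\alpha(2r^*+1)^2\}$, which is at most $L$ for small $\epsilon$. If an event has conditional probability at most $u$ given any spins outside $U$, its $\nu$-probability is at most $2u+2\|f-f_U\|^2$. Sum over the endpoints within each box, and then over the boxes. ∎

Shortcuts will be found as follows. Suppose two disjoint paths start within distance $r$ of each other and have chords $a,b$ with $a\cdot b\ge0$. Then $|a|+|b|-|a-b|\ge\frac12\min(|a|,|b|)$, so by (2) their gain is at least
$$\tfrac12\kappa\min(|a|,|b|)-Cr. \tag{9}$$
Among any four vectors in the plane, two have nonnegative inner product. So (9) also applies to some two of any four disjoint paths that start within distance $r$ of each other.

Call a skeleton *regular* if it has no coil and no shortcut of gain $\kappa\ell/2$ or more. For positions $p,q$ on a family of circuits, let $\rho(p,q)$ be the number of steps between them the shorter way round. Put $\rho=\infty$ if they lie on different circuits.

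**Lemma 6** *A regular skeleton has the following properties.*

(a) *Every contour has more than $10R^*$ steps.*

(b) *If $\operatorname{dist}(p,q)\le10R$, then $\rho(p,q)\le\max\{\ell,\operatorname{dist}(p,q)/c_0\}$.*

(c) *Let an arc of at most $R^*$ steps have a chord with direction $e$, and let a subarc of $m$ steps have chord $a$. If $|a|\ge1000\ell$, then $a$ is within $4^\circ$ of $e$. In all cases, $e'\cdot a\ge c_0m/2-C\ell$ for every unit vector $e'$ within $50^\circ$ of $e$.*

*Proof.* (a) A shorter contour with one edge removed would be a coil.

(b) If $\rho(p,q)>10R^*$, take four disjoint paths of $R^*$ steps leading away from $p$ and $q$ along the contours. By (9) they give a gain of at least $\kappa c_0R^*/2-CR$. This contradicts regularity if $C_1$ is large. We fix $C_1$ accordingly, with $C_1\ge30/c_0$. So $\rho(p,q)\le10R^*$, and the absence of coils gives the claim.

(c) Cut an arc of at most $R^*$ steps into two parts with chords $b,b'$. Read outward from the cut, with one edge dropped, they have gain $\tau(b)+\tau(b')-\tau(b+b')-O(1)$. By (2), $|b|+|b'|-|b+b'|\le\ell$. Cutting twice shows that the three nonnegative numbers $|b|-e\cdot b$, for the subarc and the two remaining pieces, sum to at most $2\ell$. Thus $|a|-e\cdot a\le2\ell$, which gives the angle bound. The last claim follows because $|a|\ge c_0m$ when $m\ge\ell$. ∎

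### A.5 Exchanging Arcs

**Lemma 7** *Let $a_0,\dots,a_m$ and $b_0,\dots,b_n$ have increments of absolute value at most 1. Suppose that*
$$a_0\le\min b+1,\quad b_0\le\min a+1,\quad a_m\ge\max b-1,\quad b_n\ge\max a-1 .$$
*Then there is a nearest neighbor path of index pairs $(j,k)$ from $(0,0)$ to $(m,n)$ on which $|a_j-b_k|\le1$.*

*Proof.* The set $\{a_j-b_k>1\}$ misses the sides $j=0$ and $k=n$ of the index rectangle. The set $\{a_j-b_k<-1\}$ misses the other two sides. The two sets are not adjacent, even diagonally. So their union contains no chain, with diagonal steps allowed, from the first pair of sides to the second. Planar duality gives the path. ∎

For a pair of skeletons $Y=(y_1,y_2)$, write $W(Y)=W(y_1)W(y_2)$.

**Proposition 8** *The nonconstant regular skeletons can be divided into three types with the following property. Each pair $Y_0$ of skeletons of the same type begins a sequence $Y_0,\dots,Y_n$ of pairs of skeletons, with $n\le L^{11}$, such that*

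(i) *consecutive pairs differ only within distance $C\ell$ of at most 12 points;*

(ii) *$W(Y_t)\ge e^{-C\ell}W(Y_0)$ for all $t$;*

(iii) *no pair occurs in the sequences of more than $e^{C\ell}$ starting pairs;*

(iv) *one member of $Y_n$ has a shortcut of gain at least $cR$.*

*Proof.* We first move the contours as closed walks, allowing self-intersections. A *state* is a pair of families of such walks. The moving walks consist of translated arcs of the original contours. These are linked at *joints* by connecting walks of bounded length, possibly empty.

*Step 1: translating arcs.* To translate arcs by unit coordinate vectors, move their edges one at a time, with joints between moved and unmoved edges. Moving an edge with vector $a$ by $e$ sweeps out signed area $\det(e,a)$. The connecting walks alter the cumulative area by $O(1)$.

List the edges in order along the arcs, and multiply their areas by the sign of $\omega$. Start just after the place where the partial sums are least, and proceed cyclically. Every cumulative sum is then at least the smaller of zero and the total. At most two extra joints are present at any time. We call this procedure a *sweep*.

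*Step 2: noncontractible contours.* A skeleton has type 0 if it has a noncontractible contour. In a pair of this type, $y_2$ stays fixed. Choose such a contour $\gamma$ of $y_1$, with homology class $k\ne0$. Choose a unit coordinate vector $e$ with $\det(e,k)\ne0$ and $\omega\det(e,k)\ge0$. The *main states* replace $\gamma$ by $\gamma+je$ for $j=0,\dots,L$, and sweeps lead from each to the next.

The homology classes of the contours sum to zero, so $y_1$ has another contour. Every closed line in direction $e$ meets $\gamma$. Hence some $\gamma+je$ comes within distance 2 of that other contour.

*Step 3: a family of chords.* Suppose all contours of a skeleton are contractible. Choose one and lift it to the plane. Apply Lemma 7 to the depths along its two sides, from a highest vertex to a lowest one. This gives a sequence of arcs $I$, running from a single point to the whole contour. One endpoint moves one step at a time, and each chord has vertical component at most 1 in absolute value.

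Let $H$ be the horizontal component of the chord, and let $J$ be the complementary arc. When $|H|\le2$, Lemma 6(b) shows that $I$ or $J$ has at most $\ell$ steps. End the sequence at the first time that $|H|\le2$ and $J$ has at most $\ell$ steps. Begin it at the last earlier time that $|H|\le2$. Now $1<|H|\le2$ at both ends, $|H|>2$ in between, and $H$ has constant sign. This sign is the type of the skeleton.

*Step 4: the exchange.* Take two skeletons of the same sign, with chosen contours $\gamma_1,\gamma_2$. The construction is symmetric, so suppose $\max|H_1|\le\max|H_2|$. Truncate the second sequence when $|H_2|$ first reaches or exceeds $\max|H_1|$. Apply Lemma 7 twice, once on each side of a maximum of $|H_1|$.

This gives a joint motion in which the first sequence goes from its beginning to its end, while the second goes out and returns to its beginning. Throughout, the chords $d_1,d_2$ of $I_1,I_2$ satisfy $|d_1-d_2|\le3$.

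Let $v$ be a lattice vector nearest to the displacement from the start of $I_2$ to the start of $I_1$. The corresponding *main state* replaces $\gamma_1$ and $\gamma_2$ by
$$\gamma_1'=(I_2+v)\cup J_1,\qquad\gamma_2'=(I_1-v)\cup J_2 ,$$
projected to the torus. The connecting walks of $\gamma_2'+v$ are taken to be those of $\gamma_1'$ reversed. Then $\gamma_1'$ and $\gamma_2'+v$ together have the same net oriented edges as $\gamma_1$ and $\gamma_2+v$. So the total signed area is exactly conserved.

To reach the next main state, move the endpoint with $v$ fixed, and then correct $v$ by at most two sweeps. A sweep moves $I_2+v$ by $e$ and $I_1-v$ by $-e$, with the edges of both arcs in a single list. Its total area is $\det(e,d_2-d_1)=O(1)$.

In both constructions, every state therefore has at most six joints and satisfies
$$\omega\times(\text{total signed area swept so far})\ge-C|\omega|. \tag{10}$$
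Each family of chords has $O(L^4)$ members, and each sweep has $O(L^2)$ moves. So there are $O(L^{10})$ states.

*Step 5: when to stop.* Call an arc *short* if it has at most $R^*/6$ steps. If $|d_1|\le4R$, then by Lemma 6 one of $I_k,J_k$ is short and the other has more than $9R^*$ steps, for $k=1,2$. A main state is *safe* if it meets the following conditions. Only the first applies to type 0.

- (S1) In each family, $\operatorname{dist}(p,q)>20\ell$ whenever $\rho(p,q)>R$.
- (S2) If $|d_1|\ge2R$, then at each joint the chords of the preceding $R$ steps and the following $R$ steps have positive inner product.
- (S3) If $|d_1|<2R$, then $I_1,I_2$ are both short or $J_1,J_2$ are both short.

The first main state differs from $Y_0$ only in stretches of $O(\ell)$ steps. It is safe by Lemma 6(b), since $M$ is large. Some main state is unsafe. For type 0 this follows from Step 2. For the other types the last main state has $|d_1|\le3$ with $J_1$ and $I_2$ short, which violates (S3). We stop at the first unsafe main state.

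That state violates (S1) or (S2). For suppose it violates (S3), so that one of its circuits consists of two short arcs. The same is then true of the preceding main state, which has $|d_1|<2R+1$. That state is safe, so $|d_1|\ge2R$ there. But the two short arcs have nearly opposite chords, and by Lemma 6(c) this contradicts (S2).

*Step 6: separation.* In a safe state,
$$\operatorname{dist}(p,q)\ge c_0\rho(p,q)/2-C\ell\qquad\text{when }\rho(p,q)\le R. \tag{11}$$
Away from the joints this is regularity. Near them there are two cases.

If $|d_1|\ge2R$, all four arcs have more than $R$ steps, so the stretch from $p$ to $q$ meets only one joint. Apply Lemma 6(c) on both sides of it, with $e'$ bisecting the two chords in (S2).

If $|d_1|<2R$, then by (S3) the circuit is a translate of an original contour with one short arc replaced by another. Prolong the removed arc by $R$ steps at each end, and let $e'$ be the direction of its chord. If $|d_1|\ge2000\ell$, the chord of the inserted arc is within $5^\circ$ of $e'$, and Lemma 6(c) applies to all three pieces. Otherwise the inserted arc has $O(\ell)$ steps and can be ignored. This proves (11).

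Every state up to the stopping time arises from a safe one by moving vertices a bounded distance and inserting or deleting a bounded number of steps. So every such state satisfies (11) for $\rho\le2R/3$, and also
$$\operatorname{dist}(p,q)\ge19\ell\qquad\text{when }\rho(p,q)\ge C\ell. \tag{12}$$

*Step 7: from states to skeletons.* By (12), different circuits of a family are disjoint, and any self-intersection closes a loop of $O(\ell)$ steps. Such a loop passes through a joint, because the arcs are self-avoiding. Take the stretches within $C\ell$ steps of the joints, merge those that overlap, and erase the loops in each. The circuits become simple, and $\rho$ changes by $O(\ell)$. Thus (12) still holds, and (11) holds for $\rho\le R/2$.

These families are the interfaces of skeletons, by induction along the sequence. The difference of two consecutive families is a sum of circuits of diameter $O(\ell)$ near at most 12 joints. Flipping the sites of odd winding number produces a configuration with the new interface. Each circuit has diameter at least $cR$, so it is large and has an edge away from the flipped sites. Plus is still on the left at that edge, and hence along the whole circuit. This defines the $Y_t$ and proves (i).

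It follows that the change in the indicator of the plus sites is exactly the winding number. So the change in $N(y_1)+N(y_2)$ from $Y_0$ to $Y_t$ is the total signed area swept, up to $O(\ell^2)$ for the loops erased at time $t$.

*Step 8: weights and counting.* Apart from a bounded number of stretches of $O(\ell)$ steps, the interfaces of $Y_0$ and $Y_t$ consist of the same unmoved contours and of at most six arcs, matched by translations. Consider an edge on an unmoved contour, or on a matched arc more than $C\ell$ steps from its ends. By (12) and Lemma 6(b), it sees the same oriented interface within distance $12\ell$ in both pairs.

All but $O(\ell)$ of the terms $\psi_e$ in (4) therefore cancel. By (10) and $|\omega|\le C/\ell$, the area term decreases by at most $C\ell$. This proves (ii).

To recover $Y_0$ from $Y_t$, it suffices to specify which contours moved, the ends, translations and original copies of the matched arcs, and the missing stretches. There are at most $L^C3^{C\ell}\le e^{C\ell}$ choices. This proves (iii).

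*Step 9: the shortcut.* If (S1) fails at the end, one skeleton has vertices with $\operatorname{dist}(p,q)\le C\ell$ and $\rho(p,q)\ge R-C\ell$. Four disjoint paths of $\lfloor R/3\rfloor$ steps lead away from them. By (11) and (9), two of these have gain at least $cR-C\ell$.

If (S2) fails, read the two stretches of $R$ steps outward from the joint. Their chords have length at least $c_0R$ and nonnegative inner product. Without their first $C\ell$ steps they are disjoint paths of the skeleton, and (9) again gives a gain of at least $cR-C\ell$. Since $M$ is large, (iv) follows. ∎

### A.6 Small Fields

**Proposition 9** *For $\beta>\beta_c$ there are $\epsilon>0$ and $A<\infty$ with the following property. If $0\le\alpha\le\epsilon/\log L$, $\|f\|=1$ and $\mathcal E(f)\le L^{-A}$, then there are constants $f_\pm$ such that*
$$\|f-f_+1_{\Omega_+}-f_-1_{\Omega_-}\|=o(1)$$
*as $L\to\infty$, uniformly in $\alpha$ and $f$.*

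*Proof.* By (5), we can make $\|G\|$ smaller than any given power of $L$ by choosing $A$ last. A coil or shortcut of a skeleton $y$ is present in every member of $\Omega(y)$. So by Lemma 5, with $K$ large, the skeleton is regular with $\nu$-probability $1-o(1)$.

On pairs of configurations define
$$F=f\otimes f,\qquad\Gamma=G\otimes|f|+|f|\otimes G+G\otimes G .$$
Then $|F-f_{U}\otimes f_{U}|\le\Gamma$ for every $U$ in the definition of $G$. The norm of $\Gamma$ in $L^2(P\otimes P)$ is at most $3\|G\|$.

Let $\|\cdot\|_Y$ be the $L^2$ norm conditional on the pair of skeletons $Y$. By Proposition 8(i) and Lemma 4(b), for each $t$ there is such a $U$ with
$$\|f_U\otimes f_U\|_{Y_t}\le(1+L^{-12})\|f_U\otimes f_U\|_{Y_{t+1}}.$$
The triangle inequality, applied over at most $L^{11}$ steps, gives
$$\|F\|_{Y_0}\le2\|F\|_{Y_n}+4\sum_{t=0}^n\|\Gamma\|_{Y_t}.$$
Square this, multiply by $W(Y_0)$, and sum over all pairs $Y_0$ of one type. Parts (ii)–(iv) of Proposition 8 and Lemma 5 give
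$$\nu(\text{the skeleton has that type})^2\le e^{C\ell}\big(L^4e^{-cM\ell}+L^{23}\|G\|^2\big).$$
Here $c$ and $C$ do not depend on $M$. For $M$ large, and then $A$ large, the right side tends to zero. Hence $\nu(\Omega_+\cup\Omega_-)\to1$.

Finally, Lemma 4(a) verifies the hypothesis of Lemma 2 for $Q^s_{\mathbb T}$. Taking $g_i=f_{B(i,r^*)}$ gives $P(\Omega_s)\operatorname{Var}(f\mid\Omega_s)\le6\|G\|^2$. Let $f_s$ be the mean of $f$ on $\Omega_s$. ∎

### A.7 The Remaining Parameter Values

**Proposition 10** *For $\beta>\beta_c$ and any $\epsilon>0$ there is an $A'$ such that $\operatorname{Var}f\le L^{A'}\mathcal E(f)$ for all $f$ whenever $\alpha\ge\epsilon/\log L$.*

*Proof.* Write $B_r=B(0,r)$. We claim that there is a $b=b(\beta)\ge1$ with the following property for large $r$. If $\alpha\ge b/r$ and the spins outside $B_{4r}$ are minus, then with probability at least $1-Ce^{-cr}$ a nearest neighbor plus circuit in $B_{2r}\setminus B_r$ surrounds $B_r$. By monotonicity we may take $\alpha=b/r$.

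First consider free boundary conditions on any set containing $B_{3r}$, and represent the field by edges to a plus ghost site. The lattice edges dominate the free zero-field random-cluster measure on $B_{3r}$. At a fixed $p'\in(p_c,p)$, duality and (F2) show that an open circuit of the required kind is absent with probability at most $Ce^{-cr}$.

By (F3) and planar max-flow min-cut duality, at $p$ there are $cr$ edge-disjoint such circuits, except with probability $Ce^{-cr}$. They contain at least $cr^2$ sites. Each ghost edge is open with conditional probability at least $\tanh\alpha$. So a plus circuit is absent with probability at most $Ce^{-c'r}$, where $c'$ does not depend on $b\ge1$. Fix $\eta=c'/(4\beta)$.

Now impose minus boundary conditions, and use the Edwards–Sokal coupling on the lattice edges only. Let $\mathcal C$ be the set of sites of $B_{4r}$ joined to the outside by open edges. Reversing the spins of $\mathcal C$ and of the boundary shows that $Ee^{2\alpha|\mathcal C|}$ is the ratio of the plus and minus partition functions. This is at most $e^{Cr}$. For large $b$, therefore, $|\mathcal C|\le\eta r^2$ except with probability $e^{-r}$.

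For $3r\le k<4r$, let $\mathcal C_k$ be the part of $\mathcal C$ joined to the outside by open paths avoiding $B_k$. If $|\mathcal C|\le\eta r^2$, then for some $k$ at most $\eta r$ edges join $\mathcal C_k$ to $B_k$. Given such a $\mathcal C_k$, the remaining spins have free boundary conditions except across those edges. Their density with respect to the free measure is at most $e^{2\beta\eta r}=e^{c'r/2}$. Summing over $k$ proves the claim.

Take $r=\lceil K'\log L\rceil$, with $K'$ large in terms of $\beta$ and $\epsilon$. We apply Lemma 2, with radius $4r$, to the set $D$ of minus sites under $P$. Fix plus spins off $\Lambda$ and any spins outside $B(i,4r)$, and reveal the clusters that leave this box. By the claim and monotonicity, they miss $B(i,r)$ except with probability $Ce^{-cr}$.

When they do miss it, the rest of $D$ has law $\pi^\alpha_V$, where $V$ agrees with $\Lambda$ on $B(i,r-1)$. Lemma 3 then verifies the hypothesis of Lemma 2. Take $g_i=f_{B(i,4r)}$ and use Lemma 1. ∎

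The last case combines the block recursion of Lubetzky and Sly (2012) with (F5).

**Proposition 11** *For $0\le\beta\le\beta_c$ and all $\alpha$, $\operatorname{Var}f\le L^C\mathcal E(f)$.*

*Proof.* Allow arbitrary site-dependent fields, which also absorb boundary conditions. Let $\Lambda$ be the torus, a cylinder in it, or a rectangle in it, with longer side $m$ large. Take bands $U,V$ of width $\lceil m/5\rceil$ across that side. Place them at opposite ends, or at antipodal positions if the side is periodic.

Contract $U$ and $V$ to single spins, and let $J$ be the coupling in the joint law of these two spins. Changing the field at $V$ does not change $J$, so we may cancel the effective field there. By (F5), $\tanh J$ is at most the zero-field random-cluster probability that $U$ is connected to $V$.

Any such connection crosses one of a bounded number of annuli of size proportional to $m$, lying between the bands. By (F2), monotonicity and FKG, its probability is at most $1-c$. Hence $J\le C$.

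Let $\mu(\xi,\zeta)$ be the joint law of the spins on $U$ and $V$ before contraction. It satisfies the FKG lattice condition. Therefore
$$\log\frac{\mu(\xi,\zeta)\,\mu(-,-)}{\mu(\xi,-)\,\mu(-,\zeta)}$$
increases in $\xi$ and $\zeta$, and lies in $[0,4J]$. So $\mu$ is at least $e^{-8J}$ times the product of its marginals. The maximal correlation of the two bands is then at most $1-e^{-8J}$, which gives
$$\operatorname{Var}f\le e^{8J}\big\{E\operatorname{Var}(f\mid x_U)+E\operatorname{Var}(f\mid x_V)\big\}.$$

Thus the worst Poincaré constant of $\Lambda$ is at most $C$ times that of a region with its longer side reduced by a fifth. After $O(\log L)$ reductions the region has bounded size, and Lemma 1 applies. ∎

### A.8 Proofs of the Theorems

**Proof of Theorem 1.** By Propositions 10 and 11, only $\beta>\beta_c$ and $0\le\alpha\le\epsilon/\log L$ remain. If $1-\lambda_3\le L^{-A-2}/4$, there is a three-dimensional space on which $\mathcal E(f)\le L^{-A}\|f\|^2$. It contains a unit vector orthogonal to both $1_{\Omega_+}$ and $1_{\Omega_-}$. This contradicts Proposition 9. ∎

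**Proof of Theorem 2.** For the gap, again only the setting of Proposition 9 remains. Let $m^*>0$ be the spontaneous magnetization. For each fixed $r$, Lemmas 3(b) and 4(a) and the fact that $\alpha\to0$ give
$$Q^-_{\mathbb T}(i\in D)\le\pi^0_{B(i,r)}(i\in D)+Ce^{-cr}+o(1)\le\tfrac12(1-m^*)+Ce^{-cr}+o(1).$$
Take $r$ large. By Markov's inequality, the set $S=\{x\in\Omega_-:t_1(x)\le0\}$ satisfies $P(S)\ge cP(\Omega_-)$. For $x\in S$ we have $-x\in\Omega_+$ and $P(x)\le P(-x)$.

Suppose $f$ has mean zero, norm 1, and $\mathcal E(f)+\mathcal S(f)\le L^{-A}$. Proposition 9 and the triangle inequality give
$$P(S)^{1/2}|f_+-f_-|\le\mathcal S(f)^{1/2}+o(1)=o(1).$$
Hence $\|f-f_+1_{\Omega_+\cup\Omega_-}\|=o(1)$. Proposition 9 applied to the constant function shows that $P(\Omega_+\cup\Omega_-)\to1$. So $f_+$ is bounded and $\|f-f_+\|=o(1)$, contradicting $\operatorname{Var}f=1$. This proves the gap bound.

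If $\alpha\le L+a_0$, for a constant $a_0=a_0(\beta)$, then $\min_xP(x)\ge e^{-CL^3}$ and the mixing bound follows from the gap. Suppose instead that $\alpha>L+a_0$, with $a_0$ large. Then $P$ is concentrated on the all-plus state. With probability close to 1, no move that lowers $t_1$ is accepted in $100L^4$ steps. Until the all-plus state is reached, each step raises $t_1$ with probability at least $1/(4L^2)$, and at most $L^2$ such steps are needed. So the chain is within $1/4$ of $P$ after $100L^4$ steps. This paragraph applies to every $L\ge3$. ∎

**Proof of Theorem 3.** Sufficiency is Proposition 10. Suppose $\alpha_L\log L\to0$ along a subsequence. Then Lemmas 3 and 4(a) apply along it with $K$ as large as we like.

A flip at $i$ can leave $\Omega_s$ only if some site $j$ touching $i$ has a cluster in $D$ that leaves $B(j,\ell/3)$. Given $\Omega_s$, this has probability at most $Ce^{-c\ell}$. One of $\Omega_\pm$ has probability at most $1/2$. Hence $1-\lambda_2\le2\Phi\le CL^{-cK}$ for large $L$ in the subsequence, and $K$ is arbitrary. ∎
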